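# Plateaus and Convergence Rates for Tikhonov Regularization with a Phase Separation Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization of linear equations on $L^2(\Omega)$ with the sum of the total variation and a double well potential, and ask what the method does to values at which the potential is concave. For every compact operator and all data, the minimizers take these values only on plateaus. Away from the inflection points of the potential, the number of plateaus is bounded by the number of large singular values. We then derive convergence rates, assuming that the true solution is bounded and satisfies the standard source condition, and that the operator smooths by exactly $a$ derivatives. The generalized Bregman distance is $O(\delta)$, as in the convex case, if $a\le 1/2$, and for solutions in $H^1$ if $a\le 1$. Both thresholds are sharp. If $a>1$ and a solution in $H^1$ passes through the concave region along a smooth interior interface, then the exact worst case order is $\delta^{2/(1+a)}$.

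AMS classification scheme numbers: 65J20; 47A52, 49Q20

Keywords: Tikhonov regularization, non-convex regularization, total variation, staircasing, convergence rates, Bregman distance.

## 1. Introduction

The accuracy of a regularization method for an ill-posed linear equation $Fx=y^\dagger$ is usually predicted from a source condition. Let $\|y^\delta-y^\dagger\|\le\delta$, and let $x_\alpha^\delta$ minimize $\mathcal T_\alpha(\cdot,y^\delta)$, where
$$\mathcal T_\alpha(x,y):=\|Fx-y\|^2+\alpha\mathcal R(x).$$
If $\mathcal R$ is convex and has a subgradient $\xi\in\operatorname{Ran}F^*$ at the true solution $x^\dagger$, then the choice $\alpha\sim\delta$ gives a Bregman distance $O(\delta)$, however ill-posed the equation is [5].

Grasmair [10] extended this theory to non-convex terms by means of generalized Bregman distances and the variational inequalities of [11]. His example on Hilbert spaces is the phase separation functional
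$$\mathcal R(x)=\int_\Omega f(x(p))\,dp+|Dx|(\Omega),\qquad f(t)=(t^2-1)^2. \tag{1}$$
He obtains the rate $O(\delta)$ if the quadratic form $L$ that compensates the non-convexity satisfies $L\le\mu^2F^*F$ and the proximal subgradient $\xi$ lies in $\operatorname{Ran}\sqrt{\mu^2F^*F-L}$. In [10, Example 4.4], $L$ is the multiplication by a function that dominates $2(1-(x^\dagger)^2)_+$. For compact $F$, the condition then forces $|x^\dagger|\ge1$ almost everywhere.

Later results on non-convex terms also need hypotheses beyond the source condition, see [13, 17]. For instance, [17, Theorem 4.1] postulates the inequality $\mathcal R(x^\dagger)-\mathcal R(x)\le\gamma\|F(x-x^\dagger)\|$. These results leave open what the functional (1) does to values between the two phases, and whether its non-convexity really costs accuracy. We will see that both answers are governed by the *spinodal set* $S:=\{f''<0\}$.

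Our first main result, Theorem 2.2, concerns compact operators with singular values $\sigma_k$. Every minimizer takes its values in $S$ on indecomposable plateaus, whose heights $t_k$ can be ordered so that
$$\alpha|f''(t_k)|\le2\sigma_k^2 .$$
The representer theorems [3, 4] provide some piecewise constant minimizer of the convex problem when the data are finite dimensional. Here the data may be infinite dimensional, and all local minimizers are covered. Piecewise constancy caused by non-convexity is known in one dimension for steady states of a phase transition model [12] and for denoising with concave jump penalties [8]. The idea of testing concavity against a large space of two-sided variations occurs in shape optimization [14].

Our second main result consists of Theorems 4.1, 4.2 and 5.2. Assume that $x^\dagger$ is bounded, that $\xi\in\operatorname{Ran}F^*$, and that $F$ smooths by exactly $a$ derivatives. Then, for a suitable parameter choice, the generalized Bregman distance and the squared $L^2$ error are $O(\delta^\nu)$ with the following exponents.

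| True solution | $\nu$ | No parameter choice improves the worst case order if |
|---|---|---|
| in $BV$ | $\min\{1,\frac{2}{1+2a}\}$ | $\frac12<a<\frac32$ and, across a Lipschitz interface, $x^\dagger$ jumps between two constants between which $f$ drops below its chord |
| in $H^1$ | $\min\{1,\frac2{1+a}\}$ | $a>1$ and $x^\dagger$ passes through a part of $S$ along a smooth interior interface |
| continuous on $\bar\Omega$, with $f''(x^\dagger)>0$ and $\xi$ bounded | $1$ | (not considered) |

The thresholds $a=1/2$ and $a=1$ are the smoothing orders of the Radon transform in two and three dimensions.

Norm rates for total variation methods are commonly derived by interpolation with the $BV$ norm [7, 15]. For bounded functions, this norm controls half a derivative in $L^2$, which corresponds to the first row. The second row rests on Theorem 3.2, where the $BV$ norm is replaced by a Bregman distance and a full derivative can be exploited.

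Section 2 treats the plateaus and Section 3 the interpolation inequality. Sections 4 and 5 contain the upper and lower error bounds.

## 2. Structure of the Regularized Solutions

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $Y$ is a Hilbert space, and $F\colon L^2(\Omega)\to Y$ is bounded and linear. Norms without subscript are those of $L^2(\Omega)$ and $Y$, and $c$, $C$ are positive constants that may change from line to line. We write $\operatorname{TV}(x):=|Dx|(\Omega)$.

In (1) we admit every potential $f\in C^2(\mathbb R)$ with $f\ge0$ and $f''(t)\to+\infty$ as $|t|\to\infty$. Then $S$ is open and bounded; for the double well, $S=(-1/\sqrt3,1/\sqrt3)$. Moreover $f(t)/t^2\to\infty$. By compactness in $BV$ and Vitali's theorem, the sublevel sets of $\mathcal R$ are compact in $L^2(\Omega)$. In particular, $\mathcal T_\alpha(\cdot,y)$ has minimizers.

A finite partition $E=E_1\cup\dots\cup E_m$ of a set $E\subset\Omega$ of finite perimeter is *additive*, if all parts have positive measure and $\operatorname{TV}(\chi_E)=\sum_i\operatorname{TV}(\chi_{E_i})$. The set $E$ is *indecomposable*, if it has no additive partition into two parts (compare [1]).

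For $x\in BV(\Omega)$, let $V(x)$ be the linear space of all $v\in BV(\Omega)\cap L^\infty(\Omega)$ such that $Dv=\theta\,Dx$ for some bounded scalar Borel function $\theta$.

**Lemma 2.1** *Let $x\in BV(\Omega)$.*

*(i) If $v\in V(x)$, then $\tau\mapsto\operatorname{TV}(x+\tau v)$ is affine for $|\tau|\sup|\theta|\le1$.*

*(ii) If $g\in C^1_c(\mathbb R)$, then $g(x)\in V(x)$ with $|\theta|\le\sup|g'|$.*

*(iii) If $\chi_E\in V(x)$, then $\chi_{E_i}\in V(x)$ for all parts of an additive partition of $E$.*

*Proof:* In (i) we have $\operatorname{TV}(x+\tau v)=\int(1+\tau\theta)\,d|Dx|$. Item (ii) follows from the chain rule [2, Theorem 3.96], with $\theta=g'(x)$ on the diffuse part of $Dx$ and $\theta=(g(x^+)-g(x^-))/(x^+-x^-)$ on the jump set.

For (iii), write $D\chi_{E_i}=e_i\lambda$ with $\lambda:=\sum_i|D\chi_{E_i}|$. Additivity means that $|\sum_ie_i|=\sum_i|e_i|=1$ holds $\lambda$-almost everywhere. Thus the vectors $e_i$ point in a common direction, and $D\chi_{E_i}=|e_i|\,D\chi_E$. □

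For compact $F$, let $\sigma_1\ge\sigma_2\ge\dots$ be its singular values, continued by zeros if the rank is finite, and define
$$N(t):=\#\{k:2\sigma_k^2\ge t\},\qquad t>0.$$

**Theorem 2.2** *Let $F$ be compact, $y\in Y$ and $\alpha>0$. Assume that $\mathcal R(x)<\infty$ and that $\mathcal T_\alpha(x,y)\le\mathcal T_\alpha(x+v,y)$ whenever $\|v\|_\infty$ is sufficiently small. Then $\{x\in S\}$ is, up to a null set, the union of at most countably many disjoint indecomposable sets $E_1,E_2,\dots$ of positive measure, on which $x$ takes constant values $t_1,t_2,\dots$ with*
$$\alpha|f''(t_k)|\le2\sigma_k^2 . \tag{2}$$
*In particular, for each $\kappa>0$ the set $\{f''(x)\le-\kappa\}$ consists of at most $N(\alpha\kappa)$ of these plateaus.*

*Proof:* Let $v\in V(x)$ vanish outside $\{x\in K\}$ for some compact $K\subset S$. By Lemma 2.1(i), the total variation does not contribute to the second derivative of $\tau\mapsto\mathcal T_\alpha(x+\tau v,y)$ at zero. Local minimality therefore gives
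$$2\|Fv\|^2\ge\alpha\int_\Omega|f''(x)|\,v^2 . \tag{3}$$

Let $\pi(A):=|\{x\in A\}|$ for Borel sets $A\subset\mathbb R$. Inequality (3) holds for $v=g(x)$ with $g\in C_c^1(S)$. These functions are dense in $L^2(S,\pi)$, and $f''$ is bounded on $S$. Hence (3) holds for $v=g(x)$ whenever $g$ is a bounded Borel function vanishing outside $S$.

Fix $\kappa>0$ and set $S_\kappa:=\{f''\le-\kappa\}$. Let $A_1,\dots,A_m\subset S_\kappa$ be disjoint Borel sets with $\pi(A_i)>0$. On the $m$-dimensional span of the functions $\chi_{A_i}(x)$ we have $2\|Fv\|^2\ge\alpha\kappa\|v\|^2$. The max-min principle implies that $m\le N(\alpha\kappa)$. Consequently, the restriction of $\pi$ to $S_\kappa$ has finite support.

Since $\kappa$ was arbitrary, $\pi$ is purely atomic on $S$, and every atom $t\in S$ is isolated in the support of $\pi$. Thus $\chi_{\{x=t\}}=g(x)$ for some $g\in C_c^1(S)$, and this function belongs to $V(x)$.

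Now choose an additive partition of $\{x=t\}$ for every atom $t\in S_\kappa$. By Lemma 2.1(iii), inequality (3) holds on the span of the characteristic functions of all parts. As before, there are at most $N(\alpha\kappa)$ parts in total. Each atom in $S$ therefore has an additive partition of maximal length, and the parts of such a partition are indecomposable.

We can enumerate all these parts so that $|f''(t_k)|$ is non-increasing. The choice $\kappa=|f''(t_k)|$ gives $k\le N(\alpha\kappa)$, which is (2). □

**Remark 2.3** The proof only varies values in compact subsets of $S$. It therefore also applies to the obstacle potential $f(t)=\varepsilon(1-t^2)$ with the constraint $|x|\le1$. For this term, with any $\varepsilon>0$ and any compact $F$, every minimizer takes at most $N(2\alpha\varepsilon)+2$ values.

**Remark 2.4** Theorem 2.2 restricts the scope of [10, Proposition 4.1] for every choice of $L$. That result assumes that $0\le L\le\mu^2F^*F$, that $\xi\in\operatorname{Ran}\sqrt{\mu^2F^*F-L}$, and that
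$$\mathcal R(x^\dagger+u)\ge\mathcal R(x^\dagger)+\langle\xi,u\rangle-\langle Lu,u\rangle$$
for small $u$. Then $|\langle\xi,u\rangle|\le C\|Fu\|$, and so $\xi=F^*\omega$ for some $\omega\in Y$. Expanding the square shows that $x^\dagger$ locally minimizes $\mathcal T_\alpha(\cdot,Fx^\dagger+\alpha\omega/2)$ for $\alpha=\mu^{-2}$. For compact $F$, these hypotheses can thus only hold if $x^\dagger$ itself is piecewise constant on $\{x^\dagger\in S\}$.

## 3. An Interpolation Inequality

A function $\zeta\in L^2(\Omega)$ belongs to $\partial\operatorname{TV}(x^\dagger)$, if and only if $\langle\zeta,x\rangle\le\operatorname{TV}(x)$ for all $x\in L^2(\Omega)$, with equality at $x^\dagger$. The corresponding Bregman distance is
$$D^\zeta(x):=\operatorname{TV}(x)-\langle\zeta,x\rangle .$$
For $a>0$, let $\|u\|_{-a}$ be the infimum of the $H^{-a}(\mathbb R^n)$ norms of all extensions of $u$. We measure smoothness by
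$$m(x,h)^2:=\sup_{|z|\le h}\int_{\Omega\cap(\Omega-z)}|x(p+z)-x(p)|^2\,dp .$$
Extension to $\mathbb R^n$ shows that $m(x,h)\le Ch^{1/2}$ for $x\in BV(\Omega)\cap L^\infty(\Omega)$, and $m(x,h)\le Ch$ for $x\in H^1(\Omega)$.

Write $\Omega_r(p):=\Omega\cap B_r(p)$. Since $\Omega$ is a Lipschitz domain, for $p\in\Omega$ and $0<t\le r\le3$ we have
$$|\Omega_r(p)|\ge cr^n,\qquad |\{q\in\Omega_r(p):\operatorname{dist}(q,\partial\Omega)\le t\}|\le Ctr^{n-1}. \tag{4}$$
Moreover, the Sobolev and Hölder inequalities give
$$\|g\|_1\le C\,|\{g\ne0\}|^{1/n}\bigl(\operatorname{TV}(g)+\|g\|_1\bigr),\qquad g\in BV(\Omega). \tag{5}$$

We will replace $x$ by a nearby almost minimizer of the total variation, in the spirit of the selection principle of [6]. Such functions obey estimates of De Giorgi type (see [9, Chapter 7]), which we prove in the form needed here.

**Lemma 3.1** *Let $0<h\le1$ and $x\in L^1(\Omega)$, and let $v$ minimize $\operatorname{TV}(v)+h^{-1}\|v-x\|_1$. Then, for all $p\in\Omega$ and $k\in\mathbb R$,*
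$$\|v-k\|_{L^\infty(\Omega_{2h}(p))}+h^{1-n}|Dv|(\Omega_{2h}(p))\le Ch^{-n}\int_{\Omega_{3h}(p)}|v-k| ,$$
*where $C$ only depends on $\Omega$.*

*Proof:* By the triangle inequality, $\operatorname{TV}(v)\le\operatorname{TV}(\tilde v)+h^{-1}\|\tilde v-v\|_1$ for all $\tilde v$. For a Lipschitz function $0\le\varphi\le1$ and a level $l$, insert
$$\tilde v=\min\{v,l\}+(1-\varphi)(v-l)_+ .$$
The coarea formula gives $\operatorname{TV}(v)=\operatorname{TV}(\min\{v,l\})+\operatorname{TV}((v-l)_+)$. Hence
$$\int_\Omega\varphi\,d|D(v-l)_+|\le\int_\Omega\bigl(|\nabla\varphi|+\varphi/h\bigr)(v-l)_+ . \tag{6}$$
The same holds for $(l-v)_+$. Adding the two inequalities for $l=k$ and a cut-off between the radii $2h$ and $3h$ proves the bound for $|Dv|$.

For $K>0$ and $j\ge0$ define
$$r_j:=(2+2^{-j})h,\qquad l_j:=k+(1-2^{-j})K,\qquad A_j:=\frac1{Kh^n}\int_{\Omega_{r_j}(p)}(v-l_j)_+ .$$
Let $\varphi_j$ be a cut-off between the radii $r_{j+1}$ and $r_j$ with $|\nabla\varphi_j|\le2^{j+1}/h$, and set $g_j:=\varphi_j(v-l_{j+1})_+$. Chebyshev's inequality and (6) give
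$$|\{g_j\ne0\}|\le2^{j+1}h^nA_j,\qquad \operatorname{TV}(g_j)+\|g_j\|_1\le C2^jKh^{n-1}A_j .$$
Thus (5) yields $A_{j+1}\le C4^jA_j^{1+1/n}$. If $A_0\le C^{-n}4^{-n^2}$, then induction shows that $A_j\le4^{-nj}A_0$, and so $v\le k+K$ on $\Omega_{2h}(p)$. This condition on $A_0$ holds as soon as $K$ exceeds a fixed multiple of $h^{-n}\int_{\Omega_{3h}(p)}|v-k|$. The lower bound for $v$ follows by symmetry. □

**Theorem 3.2** *For every $a>0$ there exists $C_0=C_0(\Omega,a)$ with the following property. If $x,x^\dagger\in BV(\Omega)\cap L^2(\Omega)$, $\zeta\in\partial\operatorname{TV}(x^\dagger)$, $M>0$ and $0<h\le1$, then*
$$\begin{aligned}\|x-x^\dagger\|^2\le C_0\Bigl(&h^{-2a}\|x-x^\dagger\|_{-a}^2+m(x^\dagger,6h)^2+MhD^\zeta(x)\\&+M^2h^2\|\zeta\|^2+\|(|x|-M)_+\|^2\Bigr).\end{aligned} \tag{7}$$

*Proof:* Let $x_M$ be the truncation of $x$ at $\pm M$. The coarea formula gives $\operatorname{TV}(x)=\operatorname{TV}(x_M)+\operatorname{TV}(x-x_M)$, whence $D^\zeta(x_M)\le D^\zeta(x)$.

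Let $v$ minimize $\operatorname{TV}(v)+h^{-1}\|v-x_M\|_1$. A minimizer exists by the direct method, and after truncation we may assume that $|v|\le M$. Comparison with $x_M$ gives
$$h^{-1}\|v-x_M\|_1\le\operatorname{TV}(x_M)-\operatorname{TV}(v)\le D^\zeta(x)+\langle\zeta,x_M-v\rangle . \tag{8}$$
Since $\|v-x_M\|^2\le2M\|v-x_M\|_1$, Young's inequality implies that
$$\|v-x_M\|^2\le4MhD^\zeta(x)+4M^2h^2\|\zeta\|^2 . \tag{9}$$

Next we estimate $v-x^\dagger$. Choose a maximal $h$-separated family of points $p_i\in\Omega$. The sets $\Omega_h(p_i)$ cover $\Omega$, and the overlap of the sets $U_i:=\Omega_{3h}(p_i)$ is bounded in terms of $n$. Let $k_i$ be the mean of $x^\dagger$ over $U_i$, and abbreviate
$$m:=m(x^\dagger,6h),\qquad o_i:=\int_{U_i}|x^\dagger-k_i|^2,\qquad b_i:=h^{-n}\int_{U_i}|v-k_i| .$$
By (4) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\sum_io_i&\le Ch^{-n}\sum_i\int_{U_i}\int_{U_i}|x^\dagger(p)-x^\dagger(q)|^2\,dp\,dq\le Cm^2,\\ \sum_ih^nb_i^2&\le C\sum_i\int_{U_i}|v-k_i|^2\le C\bigl(\|v-x^\dagger\|^2+m^2\bigr).\end{aligned} \tag{10}$$

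Let $0<\varepsilon\le1$, let $\rho$ be the standard mollifier of radius $\varepsilon h$, and set $\Omega':=\{p\in\Omega:\operatorname{dist}(p,\partial\Omega)>\varepsilon h\}$. On $G_i:=\Omega_h(p_i)\cap\Omega'$, convolution with $\rho$ only uses values in $\Omega_{2h}(p_i)$. Lemma 3.1 shows that $|v-\rho*v|\le Cb_i$ on $G_i$ and that
$$\int_{G_i}|v-\rho*v|\le\varepsilon h\,|Dv|(\Omega_{2h}(p_i))\le C\varepsilon h^nb_i .$$
Using also Young's convolution inequality for $x^\dagger-k_i$, we obtain
$$\int_{G_i}|v-\rho*v|^2\le C\varepsilon h^nb_i^2,\qquad\int_{G_i}|x^\dagger-\rho*x^\dagger|^2\le4o_i .$$
In the boundary layer, Lemma 3.1 and (4) give
$$\int_{\Omega_h(p_i)\setminus\Omega'}|v-x^\dagger|^2\le C\varepsilon h^nb_i^2+2o_i .$$
Summing over $i$ and applying (10), we arrive at
$$\|v-x^\dagger\|^2\le3\|\rho*(v-x^\dagger)\|_{L^2(\Omega')}^2+Cm^2+C\varepsilon\|v-x^\dagger\|^2 .$$
Here $C$ only depends on $\Omega$. We fix $\varepsilon$ with $C\varepsilon\le1/2$ and absorb the last term.

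Finally, the Fourier transform of $\rho$ satisfies $|\hat\rho(k)|\le C(\varepsilon h)^{-a}(1+|k|^2)^{-a/2}$. Applying this to an arbitrary extension of $x-x^\dagger$ yields
$$\|\rho*(v-x^\dagger)\|_{L^2(\Omega')}\le\|v-x\|+Ch^{-a}\|x-x^\dagger\|_{-a}.$$
Since $\|v-x\|\le\|v-x_M\|+\|(|x|-M)_+\|$, the assertion follows from (9) and the triangle inequality. □

## 4. Convergence Rates

From now on, $x^\dagger\in BV(\Omega)\cap L^\infty(\Omega)$ and $y^\dagger=Fx^\dagger$. We always assume the *source condition*
$$\xi:=f'(x^\dagger)+\zeta=F^*\omega\qquad\text{for some }\zeta\in\partial\operatorname{TV}(x^\dagger),\ \omega\in Y. \tag{11}$$
With $d(r,t):=f(t)-f(r)-f'(r)(t-r)$, define
$$\Delta(x):=\mathcal R(x)-\mathcal R(x^\dagger)-\langle\xi,x-x^\dagger\rangle=D^\zeta(x)+\int_\Omega d(x^\dagger,x).$$
This quantity may be negative. Fix $\eta>0$ with $2\eta+\min f''>0$; for the double well this means $\eta>2$. The generalized Bregman distance of [10, Example 2.10] for $w(x)=\langle\xi,x-x^\dagger\rangle-\eta\|x-x^\dagger\|^2$ is then
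$$D^w(x):=\Delta(x)+\eta\|x-x^\dagger\|^2\ge D^\zeta(x)+c\|x-x^\dagger\|^2 . \tag{12}$$

Let $x_\alpha^\delta$ be any minimizer for data with $\|y^\delta-y^\dagger\|\le\delta$. Expanding the square and using (11), we see that $x_\alpha^\delta$ also minimizes
$$\|F(x-x^\dagger)-e\|^2+\alpha\Delta(x),\qquad e:=y^\delta-y^\dagger-\alpha\omega/2 . \tag{13}$$

The degree of ill-posedness $a>0$ enters through two conditions.

$(A1)$ We have $\|u\|_{-a}\le C\|Fu\|$ for all $u\in L^2(\Omega)$.

$(A2)$ We have $\|Fu\|\le C\|u\|_{H^{-a}(\mathbb R^n)}$ for all $u\in L^2(\Omega)$, extended by zero.

We say that $F$ smooths by exactly $a$ derivatives if both hold. Examples are convolutions $L^2(\Omega)\to L^2(\mathbb R^n)$ with symbol comparable to $(1+|k|)^{-a}$, and the Radon transform with $a=(n-1)/2$ [16, Theorem II.5.1].

**Theorem 4.1** *Assume (11) and $(A1)$. Let $s\in[1/2,1]$ be such that $m(x^\dagger,h)\le Ch^s$, and set*
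$$\nu:=\min\Bigl\{1,\frac{2s}{s+a}\Bigr\}.$$
*Then there exists $\gamma>0$ such that, for all $x\in L^2(\Omega)$,*
$$\tfrac12D^w(x)\le\mathcal R(x)-\mathcal R(x^\dagger)+\gamma\bigl(\|F(x-x^\dagger)\|^\nu+\|F(x-x^\dagger)\|^2\bigr). \tag{14}$$
*For sufficiently small $\alpha$ and all $\delta\ge0$,*
$$D^w(x_\alpha^\delta)\le C\bigl(\delta^2/\alpha+\alpha+\alpha^{s/a}\bigr). \tag{15}$$
*In particular, the choice $\alpha\sim\delta^{2-\nu}$ gives $D^w(x_\alpha^\delta)=O(\delta^\nu)$. One can always take $s=1/2$, and $s=1$ if $x^\dagger\in H^1(\Omega)$.*

*Proof:* Let $\mathcal R(x)<\infty$, $u:=x-x^\dagger$ and $M>\|x^\dagger\|_\infty$. Because $f$ grows superquadratically, there are numbers $\varepsilon_M$, tending to zero as $M\to\infty$, with
$$(t-r)^2\le\varepsilon_M\bigl(d(r,t)+\eta(t-r)^2\bigr)\qquad\text{for }|t|\ge M,\ |r|\le\|x^\dagger\|_\infty .$$
The bracket is non-negative for all $r$ and $t$. Hence $\|(|x|-M)_+\|^2\le\varepsilon_MD^w(x)$.

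Choose first $M$ and then $h_0\le1$ such that $\eta C_0(\varepsilon_M+Mh_0)\le1/2$. Multiplying (7) by $\eta$ and using (12), $(A1)$ and $h^2\le h^{2s}$, we obtain
$$\tfrac12D^w(x)\le\Delta(x)+C_1\bigl(h^{2s}+h^{-2a}\|Fu\|^2\bigr),\qquad0<h\le h_0 . \tag{16}$$
By (11), $\Delta(x)\le\mathcal R(x)-\mathcal R(x^\dagger)+\|\omega\|\|Fu\|$. For $u\ne0$, insert $h=\min\{h_0,\|Fu\|^{1/(s+a)}\}$ in (16). The resulting powers of $\|Fu\|$ have the exponents $1$, $2s/(s+a)$ and $2$, which all lie in $[\nu,2]$. This proves (14).

Now let $x=x_\alpha^\delta$. Comparison with $x^\dagger$ in (13) gives
$$\tfrac12\|Fu\|^2+\alpha\Delta(x)\le2\|e\|^2\le4\delta^2+\alpha^2\|\omega\|^2 . \tag{17}$$
For small $\alpha$ we may take $h^{2a}=2C_1\alpha$ in (16). Then (17) implies (15). □

If $x^\dagger$ stays away from the spinodal set, no quantitative assumption on $F$ is needed. For the double well, the next result includes the range $1/\sqrt3<|x^\dagger|<1$, where the tangents of $f$ are not global minorants.

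**Theorem 4.2** *Let $F$ be injective and let (11) hold with $\zeta\in L^\infty(\Omega)$. Assume that $x^\dagger\in C(\bar\Omega)$ and $f''>0$ on $x^\dagger(\bar\Omega)$. Then $D^w(x_\alpha^\delta)=O(\delta)$ for $\alpha\sim\delta$.*

*Proof:* Choose $\varepsilon,c_0>0$ such that $f''\ge2c_0$ within distance $2\varepsilon$ of $x^\dagger(\bar\Omega)$. By the superquadratic growth of $f$, there exists $C_2$ with
$$d(r,t)\ge c_0(t-r)^2-C_2(|t-r|-\varepsilon)_+\qquad\text{for }r\in x^\dagger(\bar\Omega),\ t\in\mathbb R. \tag{18}$$

Let $\mathcal R(x)<\infty$, and let $v$ be as in Lemma 3.1; in particular, $v$ is bounded. If $h\|\zeta\|_\infty\le1/2$, then the argument for (8) gives $\|v-x\|_1\le2hD^\zeta(x)$. Lemma 3.1 with $k=x^\dagger(p)$ yields
$$\|v-x^\dagger\|_\infty\le C\sup_{|p-q|\le3h}|x^\dagger(p)-x^\dagger(q)|+Ch^{-n}\bigl(2hD^\zeta(x)+\|x-x^\dagger\|_1\bigr).$$
Fix $h$ so small that, in addition, $2hC_2\le1$ and the first term is at most $\varepsilon/2$. By (12), the second term is at most $\varepsilon/2$ whenever $D^w(x)$ is small enough. In this case
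$$\int_\Omega(|x-x^\dagger|-\varepsilon)_+\le\|x-v\|_1\le2hD^\zeta(x).$$
Now (18) gives $\Delta(x)\ge c_0\|x-x^\dagger\|^2$, and hence $D^w(x)\le(1+\eta/c_0)\Delta(x)$.

In view of (17), it remains to show that $D^w(x_\alpha^\delta)\to0$. Minimality implies that $\mathcal R(x_\alpha^\delta)\le\mathcal R(x^\dagger)+\delta^2/\alpha$ and $Fx_\alpha^\delta\to y^\dagger$. Since the sublevel sets of $\mathcal R$ are compact and $F$ is injective, $x_\alpha^\delta\to x^\dagger$ in $L^2(\Omega)$. Together with the bound on $\mathcal R(x_\alpha^\delta)$, this proves the claim. □

## 5. Lower Bounds

We measure the worst case error under the best possible parameter choice by
$$\mathcal E(\delta):=\sup_{\|y-y^\dagger\|\le\delta}\ \inf\bigl\{\|x-x^\dagger\|^2:\alpha>0,\ x\in\arg\min\mathcal T_\alpha(\cdot,y)\bigr\}.$$
A lower bound for $\mathcal E$ applies to all a priori and a posteriori rules. By (12), it also applies to the distance $D^w$.

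**Lemma 5.1** *Assume (11), let $0<s<a$, and set $\nu:=2s/(s+a)$. Suppose that for all small $h>0$ there are functions $u_h$, tending to zero in $L^2(\Omega)$, with*
$$\|Fu_h\|\le Ch^{s+a},\qquad\mathcal R(x^\dagger+u_h)\le\mathcal R(x^\dagger)-ch^{2s}. \tag{19}$$
*Then $\mathcal E(\delta)\ge c\delta^\nu$ for small $\delta$. Moreover, no inequality*
$$\mathcal R(x^\dagger)-\mathcal R(x)\le\gamma\|F(x-x^\dagger)\|^{\nu'}\qquad\text{with }\nu'>\nu \tag{20}$$
*holds for all $x$ for which $\|x-x^\dagger\|$ and $|\mathcal R(x)-\mathcal R(x^\dagger)|$ are sufficiently small.*

*Proof:* Lower semi-continuity and (19) imply that $\mathcal R(x^\dagger+u_h)\to\mathcal R(x^\dagger)$. The functions $x^\dagger+u_h$ then contradict (20).

The first part of (19) and (11) give $|\langle\xi,u_h\rangle|\le Ch^{s+a}=o(h^{2s})$. Up to the value of $c$, the second part of (19) is therefore equivalent to
$$\Delta(x^\dagger+u_h)\le-ch^{2s}. \tag{21}$$
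Compare $x_\alpha^\delta$ with $x^\dagger+u_h$ in (13), and use $\Delta(x)\ge-\eta\|x-x^\dagger\|^2$. This gives
$$\eta\|x_\alpha^\delta-x^\dagger\|^2\ge ch^{2s}-\frac2\alpha\|Fu_h-(y^\delta-y^\dagger)\|^2-\frac\alpha2\|\omega\|^2 . \tag{22}$$
First take $h^{2a}=\varepsilon\alpha$ with a small fixed $\varepsilon$. Since $\alpha=o(\alpha^{s/a})$, there exists $\alpha_0\le1$ such that
$$\|x_\alpha^\delta-x^\dagger\|^2\ge c\alpha^{s/a}-C\delta^2/\alpha\qquad\text{for }\alpha\le\alpha_0 . \tag{23}$$

Now choose $h\sim\delta^{1/(s+a)}$ with $\|Fu_h\|\le\delta$, and consider the data $y^\delta:=y^\dagger+Fu_h$. We distinguish three ranges of $\alpha$.

If $\alpha\le c_1\delta^\nu$ with a sufficiently small $c_1$, then (22) gives the bound $c\delta^\nu$, because its middle term vanishes.

If $c_1\delta^\nu\le\alpha\le\alpha_0$, then the right hand side of (23) is at least $c\delta^\nu-C\delta^{2-\nu}$. This suffices, because $\nu<1$.

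For $\alpha\ge\alpha_0$, use (19) to fix $h_1$ and $c_2>0$ with
$$\mathcal R(x^\dagger+u_{h_1})+2\|Fu_{h_1}\|^2/\alpha_0\le\mathcal R(x^\dagger)-2c_2 .$$
For small $\delta$, minimality gives $\mathcal R(x_\alpha^\delta)\le\mathcal R(x^\dagger)-c_2$. Since $D^w\ge0$, it follows that
$$c_2\le\|\xi\|\|x_\alpha^\delta-x^\dagger\|+\eta\|x_\alpha^\delta-x^\dagger\|^2 ,$$
and the error is bounded away from zero. □

We apply the lemma to two kinds of interfaces.

$(B1)$ There is an open interval $J\subset S$ such that $G:=\{x^\dagger\in J\}$ is open and non-empty, and $x^\dagger\colon G\to J$ is a proper $C^\infty$ map without critical points.

$(B2)$ Near some point of $\Omega$ on the graph of a Lipschitz function, $x^\dagger$ equals a constant $t_+$ above the graph and a constant $t_-$ below it. Moreover, for some $\lambda\in(0,1)$,
$$f(\lambda t_++(1-\lambda)t_-)<\lambda f(t_+)+(1-\lambda)f(t_-).$$

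The map in $(B1)$ is open and closed, and thus onto. By Sard's theorem, $(B1)$ holds for every $x^\dagger\in C^\infty(\bar\Omega)$ that attains a value in $S$ which it does not attain on $\partial\Omega$. For $n=1$, the graph in $(B2)$ is a point.

**Theorem 5.2** *Assume (11) and $(A2)$.*

*(i) If $(B1)$ holds and $a>1$, then $\mathcal E(\delta)\ge c\,\delta^{2/(1+a)}$ for small $\delta$.*

*(ii) If $(B2)$ holds and $1/2<a<3/2$, then $\mathcal E(\delta)\ge c\,\delta^{2/(1+2a)}$ for small $\delta$.*

*In both cases, (20) fails for every larger exponent. If $(A1)$ holds as well, and $x^\dagger\in H^1(\Omega)$ in case (i), then these are the exact orders of $\mathcal E(\delta)$.*

*Proof:* The last statement follows from Theorem 4.1. It remains to verify the hypotheses of Lemma 5.1.

(i) Choose $0\ne\psi\in C_c^\infty(J)$ with $|\psi|+|\psi'|\le1$, and set
$$u_h:=h\,\psi(x^\dagger)\sin(x^\dagger/h),\qquad0<h\le1 .$$
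By Lemma 2.1, the function $\tau\mapsto D^\zeta(x^\dagger+\tau u_h)$ is affine on $[-1,1]$. It is non-negative and vanishes at zero, and so it vanishes identically. Since $f''\le-c$ near $\operatorname{supp}\psi$, Taylor's theorem gives $\Delta(x^\dagger+u_h)\le-c\|u_h\|^2$ for small $h$.

On $G$ we have
$$e^{ix^\dagger/h}=-ih\,|\nabla x^\dagger|^{-2}\,\nabla x^\dagger\cdot\nabla e^{ix^\dagger/h}.$$
For fixed $\phi\in C_c^\infty(G)$, integrating by parts $l$ times against a test function shows that
$$\|\phi\,e^{ix^\dagger/h}\|_{H^{-l}(\mathbb R^n)}\le C_lh^l$$
for all integers $l\ge0$. By interpolation, this holds for all real $l\ge0$.

Properness ensures that $\psi(x^\dagger)\in C_c^\infty(G)$. Thus $(A2)$ yields $\|Fu_h\|\le Ch^{1+a}$. The same estimate shows that $\int\psi(x^\dagger)^2\cos(2x^\dagger/h)\to0$, whence
$$\|u_h\|^2/h^2\to\tfrac12\|\psi(x^\dagger)\|^2>0 .$$
We obtain (21), and thus (19), with $s=1$.

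(ii) Write the graph as $p_n=\Gamma(p')$. Let $\phi\ge0$ be a non-zero smooth function of $p'$, supported close to the given point; for $n=1$ take $\phi=1$. Define $x^\dagger+u_h$ by replacing $x^\dagger$ with $\lambda t_++(1-\lambda)t_-$ on the lens
$$\Gamma-(1-\lambda)h\phi<p_n<\Gamma+\lambda h\phi .$$
By $(B2)$, the potential term decreases by $ch$. With $A(z):=\sqrt{1+|z|^2}$, the total variation increases by at most
$$|t_+-t_-|\int\Bigl[\lambda A\bigl(\nabla\Gamma-(1-\lambda)h\nabla\phi\bigr)+(1-\lambda)A\bigl(\nabla\Gamma+\lambda h\nabla\phi\bigr)-A(\nabla\Gamma)\Bigr]dp' .$$
The first order terms cancel and $A$ has a bounded Hessian, so this is $O(h^2)$. For $n=1$ the total variation does not change.

Each function $u_h(p',\cdot)$ has mean zero, uniformly bounded values and variation, and support in an interval of length at most $Ch$. Its one-dimensional Fourier transform is therefore bounded by $C\min\{h^2|k|,|k|^{-1}\}$. Plancherel's theorem in $p'$ and the assumption $a<3/2$ give
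$$\|u_h\|_{H^{-a}(\mathbb R^n)}^2\le C\int_{\mathbb R}\min\{h^4k^2,k^{-2}\}\,|k|^{-2a}\,dk\le Ch^{1+2a}.$$
This proves (19) with $s=1/2$, and clearly $\|u_h\|\to0$. □

Every variational inequality with a non-negative left hand side implies (20) with the same exponent. The loss can therefore not be avoided by using a different generalized Bregman distance in such an inequality.

Condition $(A2)$ remains true when $a$ is decreased. Hence, under (11), $(A2)$ and $(B2)$, the linear rate fails for every $a>1/2$. If (11) and $(B1)$ hold and $(A2)$ is satisfied for all $a$, then $\mathcal E(\delta)$ decays more slowly than every power of $\delta$.

**Example 5.3** Let $f$ be the double well and let $x^\dagger(p)=X(|p|)$. Here $X$ is non-increasing and constant on both $[0,r_1]$ and $[r_2,\infty)$, where $0<r_1<r_2<r_3$ and $B_{r_3}(0)\subset\Omega$. Choose $\psi\in C_c^\infty(0,r_3)$ with $0\le\psi\le1$ and $\psi=1$ on $[r_1,r_2]$. Integration by parts shows that
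$$\zeta:=\operatorname{div}\bigl(\psi(|p|)\,p/|p|\bigr)\in\partial\operatorname{TV}(x^\dagger)\cap C_c^\infty(\Omega).$$
Let $F$ satisfy $(A1)$ and $(A2)$. Every $\phi\in C_c^\infty(\Omega)$ obeys $|\langle\phi,u\rangle|\le C\|u\|_{-a}\le C\|Fu\|$, and thus lies in $\operatorname{Ran}F^*$. Consequently, (11) holds whenever $f'(x^\dagger)\in C_c^\infty(\Omega)$.

First let $X$ decrease smoothly from a height $t_0$ to $-1$. Then (11) holds for every $t_0>-1$. If $t_0<-1/\sqrt3$, the rate is $O(\delta)$ for all $a$. If $t_0>-1/\sqrt3$, the rate is $O(\delta)$ for $a\le1$ and exactly $\delta^{2/(1+a)}$ for $a>1$.

Next let $x^\dagger$ be the characteristic function of a ball. Then $f'(x^\dagger)=0$, and $(B2)$ holds because $f(t)<1-t$ for $t$ slightly below $1$. The rate is $O(\delta)$ for $a\le1/2$ and exactly $\delta^{2/(1+2a)}$ for $1/2<a<3/2$. Thus both thresholds are sharp in every dimension.

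Finally, return to the smooth profile with $t_0>-1/\sqrt3$, and replace $F$ by the convolution with symbol $|\hat\xi(k)|^{1/2}+e^{-|k|^2}$. This operator is injective, satisfies $(A2)$ for all $a$, and has $\xi\in\operatorname{Ran}F^*$. Here the source condition holds, but there is no Hölder rate.

The rates also show that, in dimension one, the count in Theorem 2.2 has the right order.

**Corollary 5.4** *Assume (11), $(B1)$, $x^\dagger\in H^1(\Omega)$, and $(A1)$, $(A2)$ with $a\ge1$. Let $K\subset J$ be a compact interval of positive length, and let $N_\alpha$ be the number of plateaus of $x_\alpha^\delta$ with height in $K$. For small $\alpha$ and $\delta^2\le\alpha^{1+1/a}$,*
$$c\,\alpha^{-1/(2a)}\le N_\alpha\le C\alpha^{-n/(2a)} .$$

*Proof:* The restriction operator $H^a(\mathbb R^n)\to L^2(\Omega)$ has singular values $O(k^{-a/n})$. By duality and $(A2)$, the operator $F$ is compact with $\sigma_k\le Ck^{-a/n}$. Theorem 2.2 gives the upper bound.

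Let $Z$ consist of the plateau heights in $K$ and the endpoints of $K$. Almost everywhere on $\{x^\dagger\in K\}$ we have $|x_\alpha^\delta-x^\dagger|\ge\operatorname{dist}(x^\dagger,Z)$. By $(B1)$ and the coarea formula, the distribution of the values of $x^\dagger$ has a continuous positive density on $K$. Together with (15), this yields
$$C\alpha^{1/a}\ge\|x_\alpha^\delta-x^\dagger\|^2\ge c\int_K\operatorname{dist}(t,Z)^2\,dt\ge\frac c{(N_\alpha+1)^2},$$
which is the lower bound. □

## 6. Conclusion

The total variation is affine along monotone changes of the grey values, and so it offers no resistance to the concavity of the potential in these directions. For compact operators, this forces the regularized solutions to form plateaus in the spinodal set. Under the source condition and the smoothing assumptions $(A1)$ and $(A2)$, the rate of the convex theory survives for bounded solutions up to $a=1/2$, and up to $a=1$ if they also lie in $H^1$. Beyond these thresholds it can fail.

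For smooth interior interfaces in the spinodal set, we have found the exact order for all $a>1$. For jumps of type $(B2)$, we have found it only for $1/2<a<3/2$. We have also left open the exact number of plateaus in dimensions $n\ge2$, and whether their heights can accumulate at the inflection points of the potential.
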